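# Mind the First Step: A Two-Thirds Law for Learning Diffusion Bridges from a Gaussian Start

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion generative model can be trained by regressing a Markov drift on Brownian bridges that end at the data. Starting the bridges from independent noise $\mathcal N(0,vI)$ makes the imputed process non-Markov. We determine the worst-case statistical cost of this choice. For data in a ball of radius $R$ and $k$ imputed trajectories per observation, let
$$\kappa=1+(R^2v)^{1/2}+(R^2v)^{2/3}/k .$$
We show that minimizing the continuous-time likelihood loss over a finite class $\mathcal F$ of bounded denoisers that contains the exact one has squared Hellinger risk $O(\kappa\log|\mathcal F|/n)$. This holds in every dimension and needs no smoothness. Conversely, if $R^2v$ is large, $d\ge R^2v+1$ and $n\ge\kappa$, then for every positive time weighting of the loss, some class of two models has risk $\Omega(\kappa/n)$. The exponent $2/3$ comes from a sharp bound on how much Markovianization can expand KL divergence near such a mixture of bridges.

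## 1 Introduction

Liu, Wu, Ye and Liu (2022) build diffusion models by attaching to each observation $x$ a trajectory from a bridge pinned at $x$, and fitting a Markov drift to these trajectories. In their framework the initial law of the bridge can be chosen freely. A Gaussian start generally destroys the Markov property of the imputed process. They show that this does no harm with unlimited data, because the fitted model is the *Markovianization* of that process and has the same marginals.

Their error analysis concerns this case: Brownian bridges started from $\mathcal N(0,vI)$ with $v>0$, and one trajectory per observation. For smooth densities and an asymptotically normal estimator, it gives the KL rate $(\log(1/\epsilon)+1)/n+\epsilon$ at step size $\epsilon$. The statistical term diverges as $\epsilon\to0$, and its constant is unspecified. Later analyses of score matching are nearly dimension-free (Kumar et al., 2025), but they rely on the Markov property. It is therefore natural to ask whether the statistical term can be improved to a universal constant times (model complexity)$/n$.

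We answer this question for bounded data and the continuous-time loss. No logarithm is needed, but the constant is not universal, and we find its order. Put $\rho=R^2v$. We make three contributions.

1) **Stability of Markovianization.** Near a mixture of these bridges, Markovianization expands KL divergence by a factor $O(1+\rho^{2/3})$. For large $\rho$ and $d\ge\rho+1$, this order is attained (Propositions 3.1 and 3.2).

2) **A finite-sample upper bound.** For every finite class of bounded denoisers, the squared Hellinger risk is at most four times the approximation error plus $O(\kappa\log|\mathcal F|/n)$ (Proposition 4.1).

3) **A matching lower bound.** For large $\rho$, $d\ge\rho+1$ and $n\ge\kappa$, two models suffice to force risk $\Omega(\kappa/n)$, under any positive time weighting (Proposition 4.2). For one trajectory per observation and the likelihood weighting, the factor $\rho^{2/3}$ multiplies the whole of $\log|\mathcal F|$ when $d$ and $n$ are large (Proposition 4.3).

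For data in the ball of radius $\sqrt d$ in $\mathbb R^d$, and two models of which one is exact, the worst-case risks for large $d$ and $n\ge\kappa$ are as follows.

| Start | Trajectories per observation | Risk |
|---|---|---|
| deterministic | any number | $O(1/n)$ |
| $\mathcal N(0,I)$ | one | $\Theta(d^{2/3}/n)$ |
| $\mathcal N(0,I)$ | at least $d^{1/6}$ | $\Theta(d^{1/2}/n)$ |

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Learning from Bridges with a Random Start

**Bridges and Models.** Let $\Pi$ be a distribution on $\{x\in\mathbb R^d:|x|\le R\}$, with $R>0$. The bridge to $x$ is
$$dZ_t=\frac{x-Z_t}{1-t}\,dt+dW_t,\qquad Z_0\sim\mathcal N(0,vI),\qquad v\ge0 .$$
A model has the same initial law and replaces $x$ by a *denoiser* $f$, a bounded measurable function of state and time. The bound on $f$ enters none of our estimates. This covers the Brownian $\Omega$-bridge models of Liu et al. with a bounded domain, a bounded learned residual and this initial law.

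**A Change of Clock.** Set $u=t/(1-t)$ and $Y_u=Z_t/(1-t)$. The imputed process and the model become
$$\mathbb Q^\Pi:\ \ X\sim\Pi,\quad Y_u=Y_0+uX+B_u;\qquad\qquad \mathbb P^f:\ \ dY_u=f_u(Y_u)\,du+dB_u. \tag{1}$$
Here $B$ is a Brownian motion, $Y_0\sim\mathcal N(0,vI)$, and $X,Y_0,B$ are independent. The model outputs $Z_1=\lim_{u\to\infty}Y_u/u$, or a failure symbol if there is no limit. We write $\Pi^f$ for the output law.

A positive scalar noise schedule with total variance $\beta$ reduces to (1) by a time change and a rescaling, with $\rho=R^2v/\beta^2$.

**Loss Function.** Draw $X^1,\dots,X^n$ independently from $\Pi$, and impute $k$ conditionally independent trajectories $Y^{ij}$ for each. The estimator $\hat f$ minimizes, over a finite class $\mathcal F$,
$$\hat{\mathcal L}(f)=\frac1{2nk}\sum_{i,j}\int_0^U\lambda(u)\,\big|f_u(Y^{ij}_u)-X^i\big|^2\,du . \tag{2}$$
The choice $\lambda\equiv1$, $k=1$ is the loss of Liu et al. in continuous time. The cutoff $U<\infty$ is needed because the full integral can diverge. We remove it in the definition of the risk:
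$$\mathrm{Risk}=\limsup_{U\to\infty}\ \mathbb E\,h^2(\Pi,\Pi^{\hat f}),\qquad h^2(P,Q)=1-\int\sqrt{dP\,dQ}.$$
Recall that $h$ is a metric and that $\mathrm{TV}^2\le2h^2\le\mathrm{KL}$.

**Markovianization.** Suppose that $dY=b_u\,du+dB$ under a law $\mathbb Q'$. Its Markovianization $\mathcal M(\mathbb Q')$ has drift $\mathbb E'[b_u\mid Y_u]$ and the same one-time marginals (Gyöngy, 1986; Brunick and Shreve, 2013). In particular,
$$\mathcal M(\mathbb Q^\Pi)=\mathbb P^{f^\Pi},\qquad f^\Pi_u(y)=\mathbb E[X\mid Y_u=y].$$
The output law of this model is $\Pi$. Indeed, its expected total drift in the original clock is at most $\mathbb E\int_0^1|X-Z_t|/(1-t)\,dt<\infty$, so the output exists, and its marginals converge to $\Pi$.

## 3 Crossing the Bridge in Both Directions

Markovianization is a nonlinear map on path measures, so the data processing inequality does not apply to it. Sampling noise perturbs the law of the training trajectories, and we need to know how much this map can amplify the perturbation.

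### 3.1 Stability by Time Reversal

Let $\mathbb Q'$ be any law of $(X,Y_{[0,U]})$ with finite divergence from $\mathbb Q^\Pi$, and let $\Pi'$ be its law of $X$. The divergence splits into an end point part and a trajectory part:
$$\mathrm{KL}(\mathbb Q'\|\mathbb Q^\Pi)=K_0+K_1,\qquad K_0=\mathrm{KL}(\Pi'\|\Pi),\quad K_1=\mathrm{KL}(\mathbb Q'\|\mathbb Q^{\Pi'}).$$
Write
$$\Delta_u(y)=\mathbb E'[X\mid Y_u=y]-f_u^\Pi(y),\qquad \|g\|^2=\int_0^U\mathbb E'|g_u(Y_u)|^2\,du .$$

**Proposition 3.1.** *For all $d$, $v\ge0$, $U<\infty$ and $\Pi$ on the ball of radius $R$,*
$$\mathrm{KL}\big(\mathcal M(\mathbb Q')\,\|\,\mathcal M(\mathbb Q^\Pi)\big)+\|\Delta\|^2\ \le\ C\big[(1+\rho^{1/2})K_0+(1+\rho^{2/3})K_1\big].$$

The proof computes one divergence twice. Forward in time, the bridge has drift $X$. Backward in time, it has drift $-(Y_u+vX)/(u+v)$, which depends on $X$ more weakly, by the factor $v/(u+v)$. KL divergence does not depend on the direction of time, and comparing the two expressions controls $\Delta$ after time $w$ at cost $(1+v/w)^2$. Before time $w$, Pinsker's inequality costs $R^2w$. Optimizing over $w$ gives $1+\rho^{2/3}$.

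### 3.2 An Extremal Example

**Proposition 3.2.** *There is an absolute constant $\rho_0$ with the following property. If $\rho\ge\rho_0$ and $d\ge\rho+1$, then some $\Pi$ on the ball of radius $R$, some $U$ and some $\mathbb Q'$ satisfy*
$$\mathrm{KL}\big(\mathcal M(\mathbb Q')\,\|\,\mathcal M(\mathbb Q^\Pi)\big)\ \ge\ c\,\rho^{2/3}\,\mathrm{KL}(\mathbb Q'\|\mathbb Q^\Pi)>0 .$$

Choose units in which $v$ and $R$ are both of order $L\asymp\rho^{1/3}$. Put half of the data at the origin, and spread the rest along about $e^{L/2}/\sqrt L$ nearly orthogonal rays.

With probability of order $1/L$, a trajectory bound for the origin has a component close to $L$ along one ray and keeps it for a unit of time. Throughout this time the denoiser finds the origin and that ray comparably likely. The regression residual therefore has size $L$ and does not change sign. Spreading the mass along each ray is what keeps the ambiguous region from moving.

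## 4 Error Analysis

Let $\mathcal E(f)=\frac12\int_0^\infty\mathbb E|f_u(Y_u)-f^\Pi_u(Y_u)|^2du$ be the population excess loss. Recall that $\kappa=1+\rho^{1/2}+\rho^{2/3}/k$.

**Proposition 4.1.** *Take $\lambda\equiv1$. For all $d,n,k$, all $v\ge0$, every $\Pi$ on the ball of radius $R$ and every finite class $\mathcal F$ of denoisers,*
$$\mathrm{Risk}\ \le\ 4\min_{f\in\mathcal F}\mathcal E(f)+C\kappa\,\frac{\log|\mathcal F|}{n}.$$

The data may be discrete or singular. When $v=0$ we have $\kappa=1$, so the radius drops out as well. The next result shows that neither power of $\rho$ can be lowered.

**Proposition 4.2.** *Assume $\rho\ge\rho_0$, $d\ge\rho+1$, $k\ge1$ and $n\ge\kappa$. Let $\lambda>0$ be any locally integrable weighting. There are a law $\Pi$ on the ball of radius $R$ and a class $\mathcal F=\{f^\Pi,f\}$ such that*
$$h^2(\Pi,\Pi^f)\ge c\kappa/n,$$
*and, for all large $U$, the loss (2) strictly prefers $f$ with probability at least $c$. Hence $\mathrm{Risk}\ge c^2\kappa/n$.*

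At $n=\lceil\kappa\rceil$ the two output laws are a constant distance apart. A likelihood ratio test on the same observations separates them with error $e^{-cn}$, while the bridge loss errs with constant probability.

The wrong model moves along two directions at once. The loss is very noisy along the first, and the output is sensitive to the second. Both act in the same time window, so no weighting can separate them.

**Proposition 4.3.** *Take $\lambda\equiv1$ and $k=1$. Assume $\rho\ge\rho_0$, $p\ge1$ and $d\ge\rho+p+1$. There are a law $\Pi$ on the ball of radius $R$ and classes $\mathcal F_n\ni f^\Pi$ of size $2^p$ for which*
$$\liminf_{n\to\infty}\ n\cdot\mathrm{Risk}\ \ge\ c\,\rho^{2/3}p .$$

Both lower bounds also hold in KL divergence, since $\mathrm{KL}\ge2h^2$.

> With one trajectory per observation, a Gaussian start multiplies the worst-case sample size by a factor of order $1+(R^2v)^{2/3}$.

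## 5 Related Works

Learning by Markovianizing a mixture of bridges is due to Peluchetti (2021) and Liu et al. (2022). Our setting differs from the asymptotic analysis of the latter in using Hellinger risk, finite classes, bounded data and continuous time. Neither upper bound formally implies the other.

For Markov noising, Gupta et al. (2024) give sample bounds linear in $d$. The closest result to Proposition 4.1 is that of Kumar et al. (2025), who use one Ornstein–Uhlenbeck trajectory per observation. They obtain nearly dimension-free bounds on the $L^2$ score error for Lipschitz, hypercontractive classes, through a martingale decomposition that needs the Markov property. Chewi et al. (2025) prove asymptotic efficiency of DDPM score matching, and Koehler et al. (2023) show that score matching without noise can be inefficient. We know of no matching finite-sample bounds for non-Markov bridges.

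The irreducible regression loss of bridge and flow matching is studied by Zhang (2026) and by Helbling et al. (2026), who show that it can be of order $d$ under independent coupling. It is a different quantity from $\kappa$, which stays finite even when that loss is infinite.

Shi et al. (2023) use the forward and backward descriptions of the Markovian projection. Gentiloni Silveri et al. (2025) prove KL contraction results for it under log-concavity-type assumptions and a long horizon. Proposition 3.1 instead allows arbitrary bounded data and arbitrary perturbations of the path law, and in this regime the projection can expand KL.

Several of our tools are classical. The time reversal argument builds on Föllmer (1985, 1986) and is an entropic relative of the decomposition of Lyons and Zheng (1988). When $K_1=0$, its conclusion also follows from the mismatched estimation formula of Verdú (2010). The step from exponential moments to Hellinger risk follows Zhang (2006). Tying two extreme directions together is the standard way to make least squares inefficient (Bloomfield and Watson, 1975).

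## 6 Conclusion and Limitations

For bounded data, the worst-case cost of starting Brownian bridges from independent Gaussian noise is of order $1+\rho^{1/2}+\rho^{2/3}/k$. Imputing about $\rho^{1/6}$ trajectories per observation removes the last term, and a deterministic start removes both growing terms.

We do not treat discretization or optimization error. The lower bounds concern minimizers of (2), not all estimators, and their model classes are built for the purpose. Whether neural networks come near this worst case is open. Proposition 4.3 is asymptotic and covers only the likelihood weighting, so reweighting may still help for large classes.

## A Appendix

### A.1 Standard Facts

In this subsection, processes have unit diffusion coefficient and live on a compact time interval. The *backward drift* is the drift of the time-reversed process, indexed by the original time.

**(F1) Entropy** (Föllmer, 1985; Léonard, 2012). Let $\mathbb P$ have a measurable drift $b_u(Y_u)$ of at most linear growth. Then $\mathrm{KL}(\mathbb P'\|\mathbb P)<\infty$ if and only if the initial laws have finite divergence and $\mathbb P'$ has drift $b+a$, with $a$ adapted to $Y$ and $\mathbb E'\int|a|^2<\infty$. In that case
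$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\mathrm{KL}(\mathbb P'_{\rm init}\|\mathbb P_{\rm init})+\tfrac12\,\mathbb E'\!\int|a_u|^2du .$$
We also use this conditionally on $X$.

**(F2) Mimicking** (Brunick and Shreve, 2013, Corollary 3.7). If $Y$ has drift $b$ in some filtration and $\mathbb E\int|b|<\infty$, then the equation with drift $\mathbb E[b_u\mid Y_u=y]$ has a weak solution with the same one-time marginals as $Y$.

**(F3) Time reversal** (Haussmann and Pardoux, 1986). A diffusion with a Lipschitz drift $b$ of linear growth and smooth positive densities $p_u$ has backward drift $-b+\nabla\log p_u$.

Given $X$, we have $Y_u\sim\mathcal N(uX,(u+v)I)$. So on $[w,U]$ with $w>0$, the backward drifts of the bridge given $X$ and of $\mathbb P^{f^\Pi}$ are, respectively,
$$-\frac{Y_u+vX}{u+v}\qquad\text{and}\qquad-\frac{Y_u+vf^\Pi_u(Y_u)}{u+v}. \tag{3}$$

**(F4) Duality** (Föllmer, 1986). If $Y$ has an integrable forward drift $b$ and an integrable backward drift $\hat b$, then $\mathbb E[b_u+\hat b_u\mid Y_u]$ is determined, for almost every $u$, by the one-time marginals.

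To see this, take a smooth compactly supported vector field $\phi$. The right and left Riemann sums of $\int\phi\cdot dY$ differ in the limit by $\int\operatorname{div}\phi\,du$. Taking expectations of the limits gives $\mathbb E\int\phi\cdot(b+\hat b)\,du=-\mathbb E\int\operatorname{div}\phi\,du$.

### A.2 Stability of Markovianization (Proposition 3.1)

*Proof of Proposition 3.1.* Put $K=K_0+K_1$. By (F1), $Y$ has drift $X+a_u$ under $\mathbb Q'$, with $\mathbb E'\int|a|^2\le2K_1$. Let $\alpha_u=\mathbb E'[a_u\mid Y_u]$, so that $\|\alpha\|^2\le2K_1$. The drift of $\mathcal M(\mathbb Q')$ is $f^\Pi+\Delta+\alpha$. For every denoiser $f$, (F1) and (F2) give
$$\mathrm{KL}(\mathcal M(\mathbb Q')\|\mathbb P^f)=\mathrm{KL}\big(\mathbb Q'_{Y_0}\|\mathcal N(0,vI)\big)+\tfrac12\|f^\Pi+\Delta+\alpha-f\|^2. \tag{4}$$
For $f=f^\Pi$ this is at most $K+\|\Delta\|^2+2K_1$. It therefore suffices to bound $\|\Delta\|^2$.

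Lemma A.1 below shows that, for $0<w<U$ and $\gamma=1+v/w$,
$$\int_w^U\mathbb E'|\Delta_u|^2du\le8\gamma K+32\gamma^2K_1. \tag{5}$$
If $v=0$, letting $w\downarrow0$ finishes the proof. Assume $v>0$. Time intervals below are intersected with $[0,U]$.

Pinsker's inequality for the conditional laws of $X$ given $Y_u$, followed by the chain rule, gives
$$\mathbb E'|\Delta_u|^2\le2R^2K. \tag{6}$$

*End point perturbations.* Let $q_u=|f_u^{\Pi'}-f_u^\Pi|^2$. Apply (5) and (6) to $\mathbb Q^{\Pi'}$ in place of $\mathbb Q'$, so that the trajectory part vanishes. With $w=v\rho^{-1/2}$ we have $R^2w=v/w=\rho^{1/2}$, and hence
$$\int_0^U\mathbb E_{\mathbb Q^{\Pi'}}q_u\,du\le(8+10\rho^{1/2})K_0. \tag{7}$$

*General perturbations.* Inequality (6) with $\Pi'$ in place of $\Pi$ gives
$$\mathbb E'\big|\mathbb E'[X\mid Y_u]-f_u^{\Pi'}\big|^2\le2R^2K_1 .$$
Next, $q_u/(4R^2)\in[0,1]$ and $e^s\le1+2s$ on $[0,1]$. The Donsker–Varadhan inequality therefore gives
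$$\mathbb E'q_u\le4R^2K_1+2\,\mathbb E_{\mathbb Q^{\Pi'}}q_u .$$
Together these yield $\mathbb E'|\Delta_u|^2\le12R^2K_1+4\,\mathbb E_{\mathbb Q^{\Pi'}}q_u$.

Use this bound up to time $w=v\rho^{-1/3}$, and use (5) afterwards. By (7),
$$\|\Delta\|^2\le12\rho^{2/3}K_1+4(8+10\rho^{1/2})K_0+8(1+\rho^{1/3})K+32(1+\rho^{1/3})^2K_1 .$$
This has the required form. ∎

**Lemma A.1.** *Inequality (5) holds.*

*Proof.* In this proof all laws and norms are restricted to $[w,U]$. Let $\beta_u=v/(u+v)$.

Apply (F1) in reversed time, conditionally on $X$. Under $\mathbb Q'$, the backward drift is the first expression in (3) plus a term $\hat a$ with $\mathbb E'\int|\hat a|^2\le2K_1$. Put $\hat\alpha_u=\mathbb E'[\hat a_u\mid Y_u]$. The conditional mean of the backward drift given $Y_u$ is
$$-\frac{Y_u+vf_u^\Pi}{u+v}-\beta_u\Delta_u+\hat\alpha_u. \tag{8}$$

By (F2) in reversed time, there is a law $\mathbb S$ with backward drift (8) and the same marginals of $Y$ as $\mathbb Q'$. By (F1) in reversed time and (3),
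$$\mathrm{KL}(\mathbb S\|\mathbb P^{f^\Pi})\le K+\tfrac12\|\beta\Delta-\hat\alpha\|^2 .$$

Now apply (F1) forward in time. The law $\mathbb S$ has a forward drift $f^\Pi+\tilde a$ with $\frac12\mathbb E_{\mathbb S}\int|\tilde a|^2\le\mathrm{KL}(\mathbb S\|\mathbb P^{f^\Pi})$. The laws $\mathbb S$ and $\mathbb Q'$ share their marginals and the conditional mean (8). So (F4) gives $\mathbb E_{\mathbb S}[\tilde a_u\mid Y_u]=\Delta_u+\alpha_u$. By Jensen's inequality,
$$\|\Delta+\alpha\|^2\le2K+\|\beta\Delta-\hat\alpha\|^2 .$$

Expand both squares, and use $1-\beta_u^2\ge1-\beta_w=1/\gamma$ and $\|\alpha\|^2,\|\hat\alpha\|^2\le2K_1$. We obtain
$$\|\Delta\|^2\le4\gamma K+4\gamma\sqrt{2K_1}\,\|\Delta\|\le4\gamma K+\tfrac12\|\Delta\|^2+16\gamma^2K_1 .$$
Since $|\Delta|\le2R$, the norm is finite and we may rearrange. ∎

### A.3 The Upper Bound (Proposition 4.1)

*Proof.* Fix $U$ and $f\in\mathcal F$, and put $g=f-f^\Pi$. Let $h_U(f)$ be the Hellinger distance between $\mathbb P^{f^\Pi}$ and $\mathbb P^f$ on $[0,U]$. Let $\mathbb Q_k$ be the law of one observation together with its $k$ trajectories. The loss difference for this observation is the bounded variable
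$$D_f=\frac1k\sum_{j=1}^k\int_0^U\Big[\tfrac12|g_u(Y_u^j)|^2-g_u(Y^j_u)\cdot\big(X-f_u^\Pi(Y_u^j)\big)\Big]du .$$

Take any law $\mathbb S$ with $J=\mathrm{KL}(\mathbb S\|\mathbb Q_k)<\infty$. Let $\mathbb Q'$ be the average over $j$ of its laws of $(X,Y^j)$. Given $X$, the law $\mathbb Q_k$ is a product measure. Superadditivity and convexity of KL therefore give $K_0+kK_1\le J$. With $\mathbb P'=\mathcal M(\mathbb Q')$ and $A=C\kappa$, Proposition 3.1 yields
$$\mathrm{KL}(\mathbb P'\|\mathbb P^{f^\Pi})+\|\Delta\|^2\le AJ .$$
Conditioning on $Y_u$ gives
$$\mathbb E_{\mathbb S}D_f=\tfrac12\|g\|^2-\langle g,\Delta\rangle\ge\tfrac14\|g\|^2-\|\Delta\|^2 .$$
By (4), $\mathrm{KL}(\mathbb P'\|\mathbb P^f)\le2\,\mathrm{KL}(\mathbb P'\|\mathbb P^{f^\Pi})+\|g\|^2$. The triangle inequality for $h$ now gives
$$h_U^2(f)\le\mathrm{KL}(\mathbb P'\|\mathbb P^{f^\Pi})+\mathrm{KL}(\mathbb P'\|\mathbb P^f)\le3\,\mathrm{KL}(\mathbb P'\|\mathbb P^{f^\Pi})+\|g\|^2\le4AJ+4\,\mathbb E_{\mathbb S}D_f .$$

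Choose $d\mathbb S\propto e^{-D_f/A}\,d\mathbb Q_k$. Then $J+\mathbb E_{\mathbb S}D_f/A=-\log\mathbb E\,e^{-D_f/A}$, so
$$\mathbb E\exp\big\{(h_U^2(f)/4-D_f)/A\big\}\le1 .$$
Multiply over the $n$ independent observations and sum over $\mathcal F$:
$$\mathbb E\exp\Big\{\frac nA\Big(\tfrac14h_U^2(\hat f)-\hat{\mathcal L}(\hat f)+\hat{\mathcal L}(f^\Pi)\Big)\Big\}\le|\mathcal F| .$$
Since $\hat f$ minimizes the loss, $\mathbb E[\hat{\mathcal L}(\hat f)-\hat{\mathcal L}(f^\Pi)]\le\min_{\mathcal F}\mathcal E$. By Jensen's inequality, for every $U$,
$$\mathbb E\,h_U^2(\hat f)\le4\min_{\mathcal F}\mathcal E+4A\log|\mathcal F|/n .$$

As $U\to\infty$, $h_U(f)$ increases to the distance between the full path laws, which is at least $h(\Pi,\Pi^f)$. The convergence is uniform because $\mathcal F$ is finite. ∎

### A.4 A Noisy Direction and a Sensitive Direction

For $b>0$, the substitution $(X,Y,u)\mapsto(\sqrt b\,X,\ Y/\sqrt b,\ u/b)$ preserves the form of (1) and (2), the Hellinger distance and $\rho$. We may therefore assume
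$$v=L,\qquad R^2=2L^2,\qquad L=(\rho/2)^{1/3},$$
with $L$ larger than an absolute constant. Then $\kappa\asymp L^{3/2}+L^2/k$.

Our targets are products $\Pi=\Pi_1\otimes\Pi_2$ on $\mathbb R^{d-1}\times\mathbb R$. The law $\Pi_1$ lives in the ball of radius $L$, and $\Pi_2$ is uniform on $[-L,L]$. The two blocks are independent under both $\mathbb Q^\Pi$ and $\mathbb P^{f^\Pi}$. When working in one block, we write $X,Y,f^*$ for its data, trajectory and exact denoiser.

For a bounded field $g$ with compact support in time, put
$$H(g)=\int\lambda\,|g_u(Y_u)|^2du,\qquad\Phi(g)=\int\lambda\,g_u(Y_u)\cdot\big(X-f^*_u(Y_u)\big)\,du .$$
Note that $\mathbb E\,\Phi(g)=0$. A bar denotes the average over the $k$ trajectories of one observation, and a hat denotes the average over all $nk$ trajectories. By the law of total variance,
$$\operatorname{Var}\bar\Phi\ge\max\big\{\operatorname{Var}\Phi/k,\ \operatorname{Var}\mathbb E[\Phi\mid X]\big\}. \tag{9}$$

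**Lemma A.2 (a noisy direction).** *Suppose the first block has dimension at least $\rho$. Let $w=1$ if $k\le\sqrt L$, and $w=L^{-1/2}$ otherwise. Put $\Lambda=\int_{2w}^{3w}\lambda$. There are a law $\Pi_1$ and a bounded field $g_1$, vanishing for $u\notin[2w,3w]$, such that $\sigma^2=\operatorname{Var}\bar\Phi(g_1)$ satisfies*
$$\mathbb E H(g_1)\le\Lambda,\qquad\sigma^2\ge c\kappa\Lambda^2/w,\qquad|\Phi(g_1)|^2\le C\kappa\sigma^2 .$$

*Proof.* **Case $k>\sqrt L$.** Let $X=\pm L$ with equal probabilities along one axis. On the time window, let $g_1$ be the unit vector of that axis. Then $H(g_1)=\Lambda$ and $|\Phi(g_1)|\le2L\Lambda$. Along this axis,
$$\operatorname{Var}(X\mid Y_u)=L^2\operatorname{sech}^2\frac{uLY_u}{u+L}.$$
On the window, the argument of $\operatorname{sech}$ has second moment at most $u^2(u^2L^2+u+L)\le C$. Hence
$$\mathbb E[\Phi X]=\int_{2w}^{3w}\lambda\,\mathbb E\operatorname{Var}(X\mid Y_u)\,du\ge cL^2\Lambda .$$
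Cauchy–Schwarz and (9) give $\sigma^2\ge cL^2\Lambda^2$. Since $\kappa/w\asymp L^2$, all three claims follow.

**Case $k\le\sqrt L$.** Here the window is $[2,3]$ and $\kappa\asymp L^2/k$. Put $\delta=L^{-1/2}e^{-L/2}$ and $N=\lfloor1/(L\delta)\rfloor$. The density $\varphi_s$ of $\mathcal N(0,s)$ satisfies
$$\varphi_s(y)\asymp\delta\qquad\text{for }|y-L|\le5,\quad L\le s\le L+3. \tag{10}$$

Choose unit vectors $e_1,\dots,e_N$ with $|\langle e_i,e_j\rangle|\le1/L$ for $i\ne j$. They exist because the dimension is at least $2L^3$: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-L}<1$.

Let $X=0$ with probability $1/2$. Otherwise let $X=re_I$, with $r$ uniform on $[0,L]$ and $I$ independent and uniform on $\{1,\dots,N\}$. Write $y_j=\langle y,e_j\rangle$, and call $j$ *active* if $|y_j-L|\le1$. For $u\in[2,3]$ define
$$g_u(y)=\frac{f_u^*(y)}{|f_u^*(y)|}\,\mathbf 1\{\text{some }j\text{ is active}\},$$
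with $0/0=0$.

*Step 1: activity is rare.* Given $X\neq0$ and $I=j$, the variable $\langle Y_u,e_j\rangle$ has density at most $1/(uL)$. In every other case, its conditional mean given $X$ is at most $3$ in absolute value, so (10) applies. Thus some index is active at time $u$ with probability at most $1/L+CN\delta\le C/L$. Hence $\mathbb EH(g)\le C\Lambda/L$.

*Step 2: an active ray is a plausible destination.* Let $O_j$ be the posterior odds of ray $j$ against the origin. Let $m_j\in[0,L]$ be the posterior mean of $r$ on that ray. Then
$$O_j=\frac{\int_0^L\varphi_{L+u}(y_j-ur)\,dr}{NL\,\varphi_{L+u}(y_j)},\qquad f^*=\frac{\sum_iO_im_ie_i}{1+\sum_iO_i}.$$
Suppose $j$ is active. By (10), the denominator of $O_j$ is of order one, so $O_j\le C$. As $r$ ranges over $[L/4,L]$, the value $ur$ covers $[3L/4,2L]$, which carries at least half the mass of $\mathcal N(y_j,L+u)$. Hence $O_jm_j\ge cL$. Near-orthogonality now gives
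$$|f^*|\ge\langle f^*,e_j\rangle\ge\frac{cL}{C+\sum_{i\ne j}O_i}-1. \tag{11}$$

*Step 3: the residual persists.* Let $E_j$ be the event that $X=0$ and $j$ is active throughout $[2,3]$. It occurs if $X=0$, if $|\langle Y_2,e_j\rangle-L|\le\frac12$, and if this component moves by at most $\frac12$ during the next unit of time. So $\Pr(E_j)\ge c\delta$.

Condition on $X=0$ and on a path of $\langle Y,e_j\rangle$ for which $E_j$ holds. The component of $Y_u$ orthogonal to $e_j$ is still a centered Gaussian with variance $L+u$ in each direction. For $i\ne j$ and $s=\langle e_i,e_j\rangle$, integrating it out gives
$$\mathbb E[O_i\mid\cdots]=\frac1{NL}\int_0^L\exp\Big\{\frac{2urs\,y_j-(urs)^2}{2(L+u)}\Big\}dr\le\frac{e^3}N,$$
because $|urs|\le3$ and $|y_j|\le L+u$. By (11) and Jensen's inequality, $\mathbb E[\,|f_u^*|\mid E_j]\ge cL$. On $E_j$ we have $\Phi(g)=-\int_2^3\lambda|f^*|\,du$. Therefore
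$$\mathbb E\big[|\Phi(g)|\,\mathbf 1_{E_j}\big]\ge c\,\delta L\Lambda .$$

*Step 4: the variance.* Given $X=0$ and an active value of $\langle Y_2,e_j\rangle$, the variable $\langle Y_2,e_i\rangle$ is Gaussian, with mean at most $2$ in absolute value and variance in $[L,L+2]$. By (10), $\Pr(E_j)\le C\delta$ and $\Pr(E_i\cap E_j)\le C\delta^2$ for $i\neq j$.

So $T=\sum_j\mathbf 1_{E_j}$ has $\mathbb ET^2\le C/L$, while Step 3 gives $\mathbb E[|\Phi(g)|\,T]\ge c\Lambda$. By Cauchy–Schwarz, $\operatorname{Var}\Phi(g)\ge cL\Lambda^2$.

Set $g_1=c'\sqrt L\,g$, with the constant $c'$ small enough that $\mathbb EH(g_1)\le\Lambda$. By (9), $\sigma^2\ge cL^2\Lambda^2/k\ge c\kappa\Lambda^2$. Finally, $|\Phi(g_1)|^2\le CL^3\Lambda^2\le C\kappa\sigma^2$, because $\kappa\ge L^{3/2}$. ∎

We turn to the second block. Under its exact model $dY=f^*du+dB$, with output $Z_1$, define
$$\psi_g=\mathbb E\Big[\int g\,dB\ \Big|\ Z_1\Big].$$

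**Lemma A.3 (a sensitive direction).**

*(a) Suppose $\int\sup_y|g_u(y)|^2du\le b\le1$. The output law of $f^*+g$ has density $1+\psi_g+\eta$ with respect to $\Pi_2$, where $\mathbb E\eta^2\le2b^2$.*

*(b) Let $w\ge L^{-1/2}$, and let $S\subset[2w,3w]$ have measure at least $w/2$. There is a field $g_2$ with $|g_2|\le\mathbf 1_S(u)$ and $\mathbb E|\psi_{g_2}|\ge c\sqrt w$.*

*Proof.* (a) The Girsanov density process $\Gamma$ satisfies $\mathbb E(\Gamma_u-1)^2\le e^b-1\le2b$. Also,
$$\Gamma_\infty-1-\int g\,dB=\int(\Gamma_u-1)\,g\,dB .$$
Apply the Itô isometry and condition on $Z_1$.

(b) The posterior of $X$ given $Y_u$ is a Gaussian of variance $(u+L)/u^2$ truncated to an interval. Such a truncation does not increase the variance, so
$$0\le\partial_yf_u^*=\frac u{u+L}\operatorname{Var}(X\mid Y_u=y)\le\frac1u .$$
Two solutions of the model driven by the same noise therefore stay ordered, and their gap divided by $u$ does not increase. Consequently $\mu_u(y)=\mathbb E[Z_1\mid Y_u=y]$, computed under the model, has spatial derivative $0\le\mu_u'\le1/u$.

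The function $\mu$ solves the backward Kolmogorov equation, whose coefficients are smooth. Thus $\mu_u(Y_u)$ is a bounded martingale with differential $\mu'\,dB$ and limit $Z_1$. For $u\in[2w,3w]$,
$$\operatorname{Var}\mu_u(Y_u)=\frac{L^2}3-\mathbb E\int_u^\infty(\mu'_s)^2ds\ge\frac{L^2}3-\frac1u\ge\frac{L^2}4 .$$
The law of $Y_u$ is the convolution of a uniform law and a Gaussian. Its Poincaré constant is at most the sum of theirs, which is $4u^2L^2/\pi^2+u+L\le u^2L^2$. Hence $\mathbb E(\mu_u')^2\ge1/(4u^2)$, and
$$\mathbb E\mu_u'\ge u\,\mathbb E(\mu_u')^2\ge\frac1{12w}.$$

For $\omega>0$, Itô's formula gives
$$e^{\mathrm i\omega Z_1}=e^{\mathrm i\omega\mu_{2w}}+\mathrm i\omega\int_{2w}^\infty e^{\mathrm i\omega\mu}\mu'\,dB-\frac{\omega^2}2\int_{2w}^\infty e^{\mathrm i\omega\mu}(\mu')^2du .$$
Multiply by $M=\int_Se^{-\mathrm i\omega\mu}\,dB$ and take expectations. The first term contributes zero. The second contributes $\mathrm i\omega\int_S\mathbb E\mu'$, of modulus at least $\omega/24$. The third is bounded by $\omega^2/(4w)$ pathwise, and $\mathbb E|M|\le\sqrt w$. With $\omega=\sqrt w/12$,
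$$\big|\mathbb E[e^{\mathrm i\omega Z_1}M]\big|\ge\frac\omega{24}-\frac{\omega^2}{4\sqrt w}=\frac{\sqrt w}{576}.$$
So one of $\mathbf 1_S\cos(\omega\mu)$ and $\mathbf 1_S\sin(\omega\mu)$ serves as $g_2$. ∎

### A.5 The Lower Bounds (Propositions 3.2, 4.2 and 4.3)

*Proof of Proposition 3.2.* Use Lemma A.2 with $k=1$ and $\lambda\equiv1$, so that $\Lambda=1$ and $\sigma^2\ge c\rho^{2/3}$. Take $U=3$ and
$$d\mathbb Q'=\big(1+\theta\Phi(g_1)\big)\,d\mathbb Q^\Pi,$$
with $\theta>0$ small enough that $\theta|\Phi(g_1)|\le1$. Since KL is at most $\chi^2$, we have $0<K\le\theta^2\sigma^2$. Also,
$$\theta\sigma^2=\mathbb E'\Phi(g_1)=\langle g_1,\Delta\rangle\le\sqrt2\,\|\Delta\| .$$
Hence $\|\Delta\|^2\ge\sigma^2K/2$. By (4), the divergence between the Markovianizations is at least
$$\tfrac14\|\Delta\|^2-\tfrac12\|\alpha\|^2\ge(\sigma^2/8-1)K .$$
This proves the claim when $\rho_0$ is large. ∎

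*Proof of Proposition 4.2.* Take $\Pi_1,w,\Lambda,g_1,\sigma$ from Lemma A.2. By Markov's inequality, the set
$$S=\{u\in[2w,3w]:\lambda(u)\le2\Lambda/w\}$$
has measure at least $w/2$. Take $g_2$ from Lemma A.3(b). Then $H(g_2)\le2\Lambda$ on every path.

The variable $\hat\Phi(g_1)$ is an average of $n\ge\kappa$ independent centered terms. Each has variance $\sigma^2$ and square at most $C\kappa\sigma^2$. So $\mathbb E\hat\Phi(g_1)^4\le C\sigma^4/n^2$. By the Paley–Zygmund inequality, after possibly changing the sign of $g_1$, we have $\hat\Phi(g_1)\ge\sigma/(2\sqrt n)$ with probability at least an absolute constant $2c_0$.

By Markov's inequality, $\hat H(g_1)>\Lambda/c_0$ has probability at most $c_0$. Choose the sign of $g_2$ so that $\hat\Phi(g_2)\ge0$ with probability at least $1/2$. The blocks are independent, so with probability at least $c_0/2$,
$$\hat\Phi(g_1)+\hat\Phi(g_2)\ge c\Lambda\sqrt{\frac\kappa{wn}},\qquad\hat H(g_1)+\hat H(g_2)\le C\Lambda. \tag{12}$$

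Let $f=f^\Pi+\theta\,(g_1,g_2)$ with $\theta=c_1\sqrt{\kappa/(wn)}$, where $c_1$ is a small absolute constant. For $U\ge3w$, on the event (12),
$$\hat{\mathcal L}(f)-\hat{\mathcal L}(f^\Pi)=\frac{\theta^2}2\big(\hat H(g_1)+\hat H(g_2)\big)-\theta\big(\hat\Phi(g_1)+\hat\Phi(g_2)\big)<0 .$$

Under $\mathbb P^f$ the last coordinate evolves autonomously. Since $n\ge\kappa$, we have $\theta\sqrt w\le c_1$. Lemma A.3 with $b=\theta^2w$ gives
$$2\,\mathrm{TV}(\Pi,\Pi^f)\ge c\,\theta\sqrt w-\sqrt2\,\theta^2w\ge\tfrac c2\,\theta\sqrt w .$$
Thus $h^2(\Pi,\Pi^f)\ge c\kappa/n$. ∎

*Proof of Proposition 4.3.* Take $\Pi_1$ and $g_1$ from Lemma A.2, so that $w=\Lambda=1$. Append $p$ further coordinates on which the data equal zero, and let $\chi_j$ be the sign of the $j$-th appended coordinate of $Y$.

The variables $\Phi(\chi_jg_1)$ are uncorrelated, because reflecting one appended coordinate changes the sign of exactly one of them. Their common variance $\tau^2$ is at least $c\rho^{2/3}$. Indeed, $\chi_j\equiv1$ on $[2,3]$ with probability at least $c$, independently of the first block.

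Let $w_j=2^jL$. Apply Lemma A.3(b) to the disjoint windows $S_j=[2w_j,3w_j]$, and let $\ell_j$ be the resulting field divided by $\sqrt{w_j}$. Then $\mathbb E\psi_{\ell_j}^2\ge c$. By Cauchy–Schwarz and the posterior variance bound in the proof of that lemma,
$$\operatorname{Var}\Phi(\ell_j)\le\int_{S_j}\frac{u+L}{u^2}\,du\le1 .$$

Put $G_j=(\chi_jg_1,\ \ell_j,\ 0)$. The Gram matrix $\mathbb E\int G_i\cdot G_j\,du$ is diagonal, with entries $H_j\in(0,2]$. Define
$$\mathcal F_n=\Big\{f_\xi=f^\Pi+\frac\tau{\sqrt n}\sum_{j=1}^p\xi_jG_j\ :\ \xi\in\{0,1\}^p\Big\}.$$

Loss differences within this class do not depend on $U$ once $U\ge3w_p$. By the law of large numbers and the central limit theorem, jointly in $\xi$,
$$\frac n{\tau^2}\big(\hat{\mathcal L}(f_\xi)-\hat{\mathcal L}(f^\Pi)\big)\ \Longrightarrow\ \sum_j\xi_j\Big(\frac{H_j}2-V_j-\frac{V_j'}\tau\Big).$$
Here the $V_j$ are independent standard Gaussians, and $V'$ is an independent centered Gaussian vector with $\operatorname{Var}V_j'\le1$.

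The limit almost surely has a unique minimizer, $\xi_j^*=\mathbf 1\{V_j>H_j/2-V_j'/\tau\}$. So the selected $\xi$ converges in law to $\xi^*$. Given $V'$, the coordinates of $\xi^*$ are independent, and $\mathbb E\operatorname{Var}(\xi_j^*\mid V')\ge c$.

For each fixed $\xi$, apply Lemma A.3(a) to the second block. Fatou's lemma gives
$$\liminf_n\ n\,h^2(\Pi,\Pi^{f_\xi})\ge\frac{\tau^2}8\Big\|\sum_j\xi_j\psi_{\ell_j}\Big\|^2_{L^2(\Pi_2)} .$$
Average this over $\xi^*$, first conditionally on $V'$. We obtain
$$\liminf_n\ n\cdot\mathrm{Risk}\ge\frac{\tau^2}8\sum_j\mathbb E\operatorname{Var}(\xi_j^*\mid V')\;\mathbb E\psi_{\ell_j}^2\ge c\,\rho^{2/3}p .\qquad∎$$
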